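\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\proc}[1]{\textnormal{\textsc{#1}}}
\newcommand{\alg}[1]{\mathbf{#1}}
\newcommand{\A}{\alg{A}}
\newcommand{\B}{\alg{B}}
\newcommand{\C}{\alg{C}}
\newcommand{\F}{\alg{F}}
\newcommand{\Tm}{\alg{Tm}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qg}{\mathbb{Q}}
\newcommand{\eq}{\approx}
\newcommand{\imp}{\Rightarrow}

\title{Minimal Generating Sets for Admissibility as Normal Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a finite set $\K$ of finite algebras in a finite language, the admissible quasiequations of $\K$ are the valid quasiequations of another finite set of finite algebras. Metcalfe and R\"othlisberger proved that there is a least such set with respect to the multiset ordering of cardinalities, that it is unique up to isomorphism, and that their algorithm \proc{AdmAlgs} computes it. In this paper, a short self-contained proof of their theorem is given. Composing two homomorphisms shows that the output of their reduction procedure depends, up to isomorphism, only on the quasivariety generated by the input. Since every reduction lowers the multiset, minimality and uniqueness follow at once. The proof needs no subdirect decomposition theorem, no relative congruence lattices, and no counting argument.
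\end{abstract}

\section{Introduction}

A quasiequation is \emph{valid} in a class of algebras $\K$ if every assignment satisfying its premises satisfies its conclusion. It is \emph{admissible} if every substitution that turns its premises into valid equations does the same to its conclusion. When $\K$ is a finite set of finite algebras in a finite language, both properties are decidable. The second is equivalent to validity in a finite free algebra~\cite{Ryb97}, but this algebra is often too large to be of use.

Metcalfe and R\"othlisberger~\cite{MR13} showed how best to replace it. Among all finite sets of finite algebras whose valid quasiequations are the admissible quasiequations of such a $\K$, there is, up to isomorphism, exactly one whose multiset of cardinalities is least, and their algorithm \proc{AdmAlgs} returns it \cite[Theorem~5.4]{MR13}; see also the thesis~\cite{Rot13}. The substance of this result lies in the corresponding theorem for a subroutine \proc{MinGenSet}, which minimizes the generators of any finitely generated quasivariety \cite[Theorems~3.4 and~3.8]{MR13}. Cabrer, Freisberg, Metcalfe, and Priestley~\cite{CFMP} later refined the algorithms and used natural dualities to reach larger examples, and Cabrer and Priestley~\cite{CP} applied this method to Sugihara algebras. The minimality theorem is quoted in~\cite{CFMP} from~\cite{MR13}, and we know of no earlier proof along different lines.

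The original proof is organized around relatively subdirectly irreducible algebras. It uses a subdirect decomposition theorem for quasivarieties~\cite{Cai80}, the embedding of irreducible algebras into generators \cite[Proposition~3.1.6]{Gor98}, and the correspondence between subdirect representations and relative congruences. A pigeonhole argument then shows that a generating set of pairwise non-embeddable irreducible algebras is minimal, a second argument gives uniqueness, and a third shows that \proc{MinGenSet} produces a set of this kind.

Our approach is to let the algorithm prove the minimality. Write $\K^*$ for the output of \proc{MinGenSet} on $\K$, and $\|\K\|$ for the multiset of cardinalities of the members of $\K$. A three-line lemma implies that $\K^*$ and $\N^*$ agree up to isomorphism whenever $\K$ and $\N$ generate the same quasivariety. Every change made by the algorithm lowers the multiset, so
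\[
\|\K^*\| = \|\N^*\| \le_m \|\N\|,
\]
with equality only if $\N^*=\N$. Hence the observation that proves termination also proves minimality and uniqueness. The description of the minimal set by irreducible algebras is not needed, and is recovered afterwards as a corollary.

The theorems and algorithms are those of~\cite{MR13}, as is the termination argument; our contribution is the shorter route. Its ingredients have familiar antecedents. Detecting embeddings by a single pair of elements is the idea behind monoliths and characteristic quasiequations (see, e.g., \cite[Lemmas~2.4 and~2.8]{AC24}). Obtaining a canonical representative from termination and uniqueness of normal forms is standard in rewriting, and the comparison of two outputs by maps in both directions follows the usual proof that the core of a finite graph is unique~\cite{HN92}.

Section~\ref{s:prelim} fixes notation and recalls a membership criterion for quasivarieties. Section~\ref{s:min} contains the argument for \proc{MinGenSet}. Section~\ref{s:adm} relates admissibility to subalgebras of free algebras, and Section~\ref{s:alg} deduces the main result, Theorem~\ref{t:main}. Section~\ref{s:concl} records a by-product of the proof.

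\section{Preliminaries}\label{s:prelim}

All algebras are non-empty and have the same finite language; for basic notions, see~\cite{BS81}. Let $\Tm$ be the term algebra over a countably infinite set of variables. An \emph{assignment} in $\A$ is a homomorphism $h\colon\Tm\to\A$, and it \emph{satisfies} an equation $\varphi\eq\psi$ if $h(\varphi)=h(\psi)$. A \emph{quasiequation} $\Sigma\imp\varphi\eq\psi$, where $\Sigma$ is a finite set of equations, is \emph{valid} in a class $\K$ if every assignment in a member of $\K$ that satisfies $\Sigma$ also satisfies $\varphi\eq\psi$. Equations are treated as quasiequations with $\Sigma=\emptyset$.

The quasivariety $\Qg(\K)$ consists of the algebras in which all $\K$-valid quasiequations are valid. It is closed under subalgebras and isomorphic copies. A \emph{generating set} for a quasivariety $\Q$ will always mean a finite set $\K$ of finite algebras with $\Qg(\K)=\Q$. \emph{Generating lists} are defined in the same way. We allow the empty set, which generates the class of one-element algebras.

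A map $f$ \emph{separates} $a$ and $b$ if $f(a)\ne f(b)$. The following criterion is standard, and we include its proof for completeness.

\begin{lem}\label{l:sep}
A finite algebra $\A$ belongs to $\Qg(\K)$ if and only if any two distinct elements of $\A$ are separated by a homomorphism from $\A$ into a member of $\K$.
\end{lem}
\begin{proof}
Let $\A\in\Qg(\K)$ and $a\neq b$ in $A$. Take a variable $x_c$ for each $c\in A$, and let $\Sigma$ consist of the equations $\star(x_{c_1},\dots,x_{c_k})\eq x_{\star(c_1,\dots,c_k)}$ recording the operation tables of $\A$. Then $\Sigma\imp x_a\eq x_b$ fails in $\A$, so it fails under an assignment $h$ in a member of $\K$. The map $c\mapsto h(x_c)$ is a homomorphism separating $a$ and $b$.

Conversely, suppose that the separating homomorphisms exist. If $\Sigma\imp\varphi\eq\psi$ fails in $\A$ under $h$, then it fails in $\K$ under $f\circ h$, where $f$ separates $h(\varphi)$ and $h(\psi)$.
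\end{proof}

For distinct finite multisets $\mu,\nu$ of positive integers, put $\mu<_m\nu$ if the largest integer whose multiplicities in $\mu$ and $\nu$ differ occurs more often in $\nu$. This is a well-ordering~\cite{DM79}, and replacing one element of a multiset by finitely many (possibly zero) smaller elements gives a strictly smaller multiset. For a finite set or list $\K$ of finite algebras, $\|\K\|$ denotes the multiset of their cardinalities. A generating set $\M$ for $\Q$ is \emph{minimal} if $\|\M\|\le_m\|\N\|$ for every generating set $\N$ for $\Q$. We write $\M\cong\N$ if some bijection from $\M$ to $\N$ matches each algebra with an isomorphic one.

\section{Minimal Generating Sets}\label{s:min}

Call a finite algebra $\A$ \emph{reducible over} a set or list $\M$ if any two distinct elements of $\A$ are separated by a \emph{non-injective} homomorphism from $\A$ into a member of $\M$.

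\begin{lem}\label{l:key}
Let $\M$ and $\N$ be generating sets or lists for $\Q$. If a finite algebra $\A\in\Q$ is not reducible over $\M$, then $\A$ embeds into a member of $\N$.
\end{lem}
\begin{proof}
Choose $a\ne b$ in $A$ such that every homomorphism from $\A$ into a member of $\M$ that separates them is injective. Two applications of Lemma~\ref{l:sep} give homomorphisms
\[
\A \xrightarrow{\ f\ } \B \xrightarrow{\ g\ } \C, \qquad \B\in\N,\quad \C\in\M,
\]
where $f$ separates $a,b$ and $g$ separates $f(a),f(b)$. So $g\circ f$ is injective, and hence so is $f$.
\end{proof}

The algorithm \proc{MinGenSet} of~\cite{MR13} takes a finite set $\K$ of finite algebras, arranges it in a list $\M$, and makes two passes. ``Another entry'' means an entry at a different position of the current list, $\Delta_\A$ is the identity relation on $A$, and the intersection of the empty set of congruences is $A\times A$.

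\begin{enumerate}[(M1)]
\item Visit the entries $\A$ of $\M$ from left to right, including those appended along the way. Among the congruences $\theta\ne\Delta_\A$ of $\A$, let
\[
S_1=\{\theta : \A/\theta \text{ embeds into } \A\},\qquad
S_2=\{\theta : \A/\theta \text{ embeds into another entry}\}.
\]
If $\bigcap(S_1\cup S_2)=\Delta_\A$, then append $\A/\theta$ for each $\theta\in S_1\setminus S_2$ and delete $\A$.
\item Visit the entries again, one at a time, deleting each that embeds into another entry. Return the set $\K^*$ of remaining entries.
\end{enumerate}

\noindent
The members of $S_1\cup S_2$ are exactly the kernels of the non-injective homomorphisms from $\A$ into entries of $\M$. So the test in (M1) just asks whether $\A$ is reducible over $\M$. A deletion in either pass, together with any accompanying additions, will be called a \emph{reduction}.

\begin{thm}[{\cite[Theorem~3.8]{MR13}}]\label{t:min}
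For every finite set $\K$ of finite algebras, \proc{MinGenSet} terminates, its output $\K^*$ is a minimal generating set for $\Q=\Qg(\K)$, and every minimal generating set $\N$ for $\Q$ satisfies $\N\cong\K^*$.
\end{thm}
\begin{proof}
(a) \emph{Each reduction preserves $\Qg(\M)$ and strictly lowers $\|\M\|$.} This is clear in (M2). In (M1), the appended algebras embed into $\A$ and are smaller than $\A$. Moreover, the maps $\A\to\A/\theta$ for $\theta\in S_1\cup S_2$ separate all pairs of distinct elements, and each such $\A/\theta$ is appended or embeds into another entry. So by Lemma~\ref{l:sep}, $\A$ belongs to the quasivariety generated by the new list.

As $<_m$ is a well-ordering, only finitely many reductions occur. Hence the algorithm terminates, and $\K^*$ is a generating set for $\Q$.

\medskip\noindent
(b) \emph{If $\N$ is any generating set for $\Q$, then $\K^*\cong\N^*$.} Each $\A\in\K^*$ survived its visit in (M1), so by (a) there is a generating list for $\Q$ over which it is not reducible. By Lemma~\ref{l:key}, $\A$ embeds into some $\B\in\N^*$. For the same reason, $\B$ embeds into some $\A'\in\K^*$. After (M2), no entry embeds into another, so $\A'=\A$ and, by finiteness, $\A\cong\B$. The same holds with $\K$ and $\N$ exchanged, and neither output contains two isomorphic algebras. So $\K^*\cong\N^*$.

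\medskip\noindent
Now for every generating set $\N$ for $\Q$, we have $\|\K^*\|=\|\N^*\|\le_m\|\N\|$ by (b) and (a). So $\K^*$ is minimal. If $\N$ is also minimal, then equality holds, the run on $\N$ makes no reduction, and $\N=\N^*\cong\K^*$.
\end{proof}

Although it plays no role in the proof of the main theorem, let us also recover \cite[Theorem~3.4]{MR13}, together with its converse. A finite algebra $\A\in\Q$ is \emph{$\Q$-subdirectly irreducible} if it is not isomorphic to a subdirect product of finitely many strictly smaller members of $\Q$. The empty product is allowed, so, as usual, one-element algebras are not irreducible.

\begin{cor}\label{c:irr}
A generating set $\M$ for $\Q$ is minimal if and only if its members are $\Q$-subdirectly irreducible and none embeds into another.
\end{cor}
\begin{proof}
By the preceding proof, $\M$ is minimal if and only if the run on $\M$ makes no reduction; that is, no member is reducible over $\M$ and none embeds into another. If $\A\in\M$ is reducible over $\M$, then the non-injective homomorphisms from $\A$ into members of $\M$ represent it as a subdirect product of their images, which are smaller members of $\Q$. Conversely, given a subdirect representation of $\A$ by smaller members of $\Q$, any $a\neq b$ in $A$ are separated by a non-injective projection $p$. Lemma~\ref{l:sep} provides a homomorphism $g$ into a member of $\M$ separating $p(a)$ and $p(b)$. The maps $g\circ p$ show that $\A$ is reducible over $\M$.
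\end{proof}

\section{Admissibility and Subalgebras of Free Algebras}\label{s:adm}

A substitution $\sigma\colon\Tm\to\Tm$ is a \emph{$\K$-unifier} of a set of equations $\Sigma$ if all equations in $\sigma(\Sigma)$ are valid in $\K$. The quasiequation $\Sigma\imp\varphi\eq\psi$ is \emph{$\K$-admissible} if $\sigma(\varphi)\eq\sigma(\psi)$ is valid in $\K$ for every $\K$-unifier $\sigma$ of $\Sigma$.

The free algebra $\F_\K(\omega)$ is the quotient of $\Tm$ by the congruence of $\K$-valid equations. Let $\pi$ be the quotient map. By choosing a representative for the value of each variable, we can write any assignment in $\F_\K(\omega)$ as $\pi\circ\sigma$ for a substitution $\sigma$, and
\begin{equation}\label{e:unif}
\pi\circ\sigma \text{ satisfies } \Sigma \quad\Longleftrightarrow\quad \sigma \text{ is a $\K$-unifier of } \Sigma.
\end{equation}
In particular, $\K$-valid equations are valid in $\F_\K(\omega)$, since their substitution instances are $\K$-valid. The next lemma is \cite[Corollary~5.3]{MR13}, proved here from the definitions.

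\begin{lem}\label{l:adm}
Let $\N$ be a set of subalgebras of $\F_\K(\omega)$ such that each member of $\K$ is a homomorphic image of a member of $\N$. For a quasiequation $\Sigma\imp\varphi\eq\psi$, the following are equivalent:
\begin{enumerate}[\rm(1)]
\item It is $\K$-admissible.
\item It is valid in $\F_\K(\omega)$.
\item It is valid in $\N$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) $\Rightarrow$ (2) follows from \eqref{e:unif}, and (2) $\Rightarrow$ (3) holds because validity passes to subalgebras. For (3) $\Rightarrow$ (1), let $\sigma$ be a $\K$-unifier of $\Sigma$. The equations in $\sigma(\Sigma)$ are valid in $\F_\K(\omega)$, and hence in $\N$. By (3), $\sigma(\varphi)\eq\sigma(\psi)$ is valid in $\N$. Homomorphic images preserve equations, so it is valid in $\K$.
\end{proof}

Let $\F_\K(m)$ be the subalgebra of $\F_\K(\omega)$ generated by the classes of the first $m$ variables, where $m=0$ is allowed if the language has constants. An element of $\F_\K(m)$ is determined by the $m$-ary term functions that it induces on the members of $\K$. So if $\K$ is a finite set of finite algebras, then $\F_\K(m)$ is finite, as Birkhoff observed~\cite{Bir35}, and can be computed by closing the projections under the operations. Also, for $\A\in\K$ and $m\ge|A|$, evaluation at an $m$-tuple listing all of $A$ is a homomorphism from $\F_\K(m)$ onto $\A$.

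\section{The Algorithm and an Example}\label{s:alg}

The algorithm \proc{AdmAlgs} of~\cite{MR13} acts as follows on a finite set $\K$ of finite algebras.

\begin{enumerate}[({A}1)]
\item Compute $\D=\proc{MinGenSet}(\K)$.
\item For each $\A\in\D$, find the least $m$ such that $\F_\D(m)$ maps homomorphically onto $\A$, and set $\B_\A=\F_\D(m)$. As long as some proper subalgebra of $\B_\A$ maps homomorphically onto $\A$, replace $\B_\A$ by any such subalgebra.\footnote{These are the procedures \proc{Free} and \proc{SubPreHom}. One sentence of~\cite{MR13} describing the latter reverses the direction of the homomorphism. We follow the sentence preceding it and \cite[Corollary~5.3]{MR13}.}
\item Return $\proc{MinGenSet}(\{\B_\A : \A\in\D\})$.
\end{enumerate}

\begin{thm}[{\cite[Theorem~5.4]{MR13}}]\label{t:main}
Let $\K$ be a finite set of finite algebras in a finite language. Then $\Qg(\F_\K(\omega))$ has a minimal generating set, this set is unique up to isomorphism, and \proc{AdmAlgs} terminates on input $\K$ and returns it. A quasiequation is valid in this set if and only if it is $\K$-admissible.
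\end{thm}
\begin{proof}
By Theorem~\ref{t:min}, (A1) terminates and $\Qg(\D)=\Qg(\K)$. So $\D$ and $\K$ have the same valid equations, and therefore the same free algebras and admissible quasiequations. In (A2), the search stops at some $m\le|A|$, after which the finite algebra $\B_\A$ can shrink only finitely often. Throughout, $\B_\A$ is a subalgebra of $\F_\D(\omega)$ that maps onto $\A$. By Lemma~\ref{l:adm} applied to $\D$, the set $\{\B_\A:\A\in\D\}$ is a generating set for $\Qg(\F_\K(\omega))$, and the valid quasiequations of this quasivariety are the $\K$-admissible ones. Now apply Theorem~\ref{t:min} to (A3).
\end{proof}

\begin{exa}
Let $\alg{P}=\langle\{a,b,c,d\},\star\rangle$ be the algebra of \cite[Example~5.5]{MR13}, where $\star(b)=a$ and $\star$ sends the other elements to $b$. Moving $d$ to $a$ and fixing the rest is an endomorphism, as is moving $c$ to $a$ and fixing the rest. Together these maps separate all pairs of distinct elements, and both images are isomorphic to the subalgebra $\alg{P}'$ on $\{a,b,c\}$. So $\Qg(\alg{P})=\Qg(\alg{P}')$. As $\star$ has no fixed point, every endomorphism of $\alg{P}'$ separates $b$ from both $a$ and $c$, and is therefore injective if it separates $a$ and $c$. Hence $\{\alg{P}'\}$ admits no reduction and is the minimal generating set for $\Qg(\alg{P})$. Finally, $\F_{\alg{P}'}(1)$ consists of the classes of $x$, $\star(x)$, and $\star(\star(x))$, and is isomorphic to $\alg{P}'$. By Lemma~\ref{l:adm}, $\{\alg{P}'\}$ is also the minimal set for checking admissibility in $\alg{P}$.
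\end{exa}

\section{Concluding Remarks}\label{s:concl}

The two homomorphisms in Lemma~\ref{l:key} give a little more than was needed. Suppose that $\M$ is minimal and $\A\in\M$, so that $\A$ is not reducible over $\M$ and embeds into no other member. Then the injective map $g\circ f$ is an automorphism of $\A$, and $(g\circ f)^{-1}\circ g$ is a left inverse of $f$. So each member of the minimal generating set is a \emph{retract} of a member of any generating set. (Retractions between generators of a quasivariety are a familiar tool in duality theory; see, e.g.,~\cite{GH11}.) In particular, by Lemma~\ref{l:adm}, every algebra returned by $\proc{AdmAlgs}(\K)$ is a retract of $\F_\K(n)$, where $n\ge 1$ bounds the cardinalities of the members of $\K$.

We have left the algorithms unchanged and make no claim about their running time. The size of the free algebras in (A2) remains a practical obstacle, which is addressed in~\cite{CFMP} for quasivarieties with a suitable natural duality.

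\begin{thebibliography}{99}

\bibitem{AC24}
P.~Aglian\`o and A.~Citkin.
Structural completeness in quasivarieties.
arXiv:2401.02754, 2024.

\bibitem{Bir35}
G.~Birkhoff.
On the structure of abstract algebras.
\emph{Proc. Camb. Philos. Soc.}, 31:433--454, 1935.

\bibitem{BS81}
S.~Burris and H.~P. Sankappanavar.
\emph{A Course in Universal Algebra}.
Springer, 1981.

\bibitem{CFMP}
L.~M. Cabrer, B.~Freisberg, G.~Metcalfe, and H.~A. Priestley.
Checking admissibility using natural dualities.
arXiv:1801.02046, 2018.

\bibitem{CP}
L.~M. Cabrer and H.~A. Priestley.
Sugihara algebras: admissibility algebras via the Test Spaces Method.
arXiv:1809.07816, 2018.

\bibitem{Cai80}
X.~Caicedo.
The subdirect decomposition theorem for classes of structures closed under direct limits.
\emph{J. Austral. Math. Soc. Ser. A}, 30(2):171--179, 1980/81.

\bibitem{DM79}
N.~Dershowitz and Z.~Manna.
Proving termination with multiset orderings.
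\emph{Commun. ACM}, 22:465--476, 1979.

\bibitem{Gor98}
V.~A. Gorbunov.
\emph{Algebraic Theory of Quasivarieties}.
Springer, 1998.

\bibitem{GH11}
M.~J. Gouveia and M.~Haviar.
Transferral of entailment in duality theory: dualisability.
\emph{Czechoslovak Math. J.}, 61(1):41--63, 2011.

\bibitem{HN92}
P.~Hell and J.~Ne\v{s}et\v{r}il.
The core of a graph.
\emph{Discrete Math.}, 109:117--126, 1992.

\bibitem{MR13}
G.~Metcalfe and C.~R\"othlisberger.
Admissibility in finitely generated quasivarieties.
\emph{Log. Methods Comput. Sci.}, 9(2:09):1--19, 2013.

\bibitem{Rot13}
C.~R\"othlisberger.
\emph{Admissibility in Finitely Generated Quasivarieties}.
PhD thesis, University of Bern, 2013.

\bibitem{Ryb97}
V.~Rybakov.
\emph{Admissibility of Logical Inference Rules}.
Elsevier, 1997.

\end{thebibliography}

\end{document}
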